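\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Qps}{\mathbb{Q}_{p,s}}
\newcommand{\qmax}{q_{\max}}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Expressive Power of Two-Layer Quantized Networks\\ under Fixed-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized networks that round every affine transformation and every activation value to a fixed-point format are known to represent all fixed-point functions with four layers. We study how far this depth can be reduced. For binary formats with $k\ge1$ fractional bits and at least $1+\log_2k$ integer bits, we prove that two-layer ReLU networks (one hidden layer) represent all fixed-point functions in every input dimension. For all binary formats, they represent all binary classifiers. The results extend to ELU, SoftPlus, SiLU, Mish, and GELU. The depth is optimal, and so is the set of weights: if a single value of the format is forbidden in the first layer, then in high dimension almost every classifier cannot be predicted noticeably better than by chance, for any width and any activation function. Lastly, for scaling factors that are not powers of two, we show that one additional bit in the first-layer weights suffices to represent all classifiers.
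\end{abstract}

\section{Introduction}\label{sec:intro}

The classical universal approximation theorems are statements about two-layer networks: one hidden layer suffices to approximate any continuous function on a compact set \cite{cybenko,leshno}. Their proofs draw on infinitely many weight vectors, and they let each neuron see the exact inner product of its weights with the input. A quantized network has neither resource. Its weights come from a finite format, and the low-order digits of each inner product are discarded before the activation function is applied \cite{jacob}.

Most theory for quantized networks restricts the weights but keeps the operations exact, and uses additional layers to compensate \cite{ding,gunturk,leonardi,zhang}. For one hidden layer, the closest result we know is due to Yayla et al.\ \cite{yayla}. They show that threshold neurons with weights $\pm1$ and exact sums are universal on $\{-1,1\}^d$, but not on $\{-1,0,1\}^2$. Rounded operations have been analyzed under floating-point arithmetic (see \cite{float} and its references) and, by Park, Park, and Hwang \cite{pph}, under fixed-point arithmetic. In the model of \cite{pph}, the inputs, weights, and outputs of all neurons belong to one set
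\[
\Qps=\{j/s: j\in\Z,\ |j|\le 2^p-1\}.
\]
For common activation functions, they construct a four-layer network for every function from $\Qps^d$ to $\Qps$. The construction is a sum of indicator functions of boxes, and it also works with weights $\pm1$. This leaves open the fixed-point counterpart of the classical theorem:
\[
\textit{Does one hidden layer suffice when every inner product is rounded?}
\]

The question is delicate because weights and inputs share a format. There are exactly as many weight vectors as input points, and we will see that no smaller set of weight values can work, even without rounding. Rounding then leaves a neuron only about a $1/s$ fraction of the thresholds that it would otherwise have. We show that this loss can nevertheless be recovered. Our results are as follows.

\begin{itemize}
\item We first prove a lower bound (Theorem~\ref{thm:necessity}). Suppose that each hidden neuron uses fewer than $|\Qps|$ distinct weights. Then two-layer networks fail on an explicit classifier, and in high dimension their accuracy on almost every classifier is exponentially close to $1/2$.
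\item Our main result (Theorem~\ref{thm:main}) matches this bound in the model of \cite{pph} when $s=2^k$. Two-layer ReLU networks represent all classifiers, and they represent all functions from $\Qps^d$ to $\Qps$ if $2ks\le2^p$. This inequality allows up to $4$, $10$, and $25$ fractional bits in $8$-, $16$-, and $32$-bit formats, respectively. For $p\ge3$, the same holds for ELU, SoftPlus, SiLU, Mish, and GELU.
\item In these cases, the minimum depth is therefore two, and a subset of $\Qps$ suffices for the first-layer weights if and only if it is all of $\Qps$ (Corollary~\ref{cor:iff}).
\item For an arbitrary scaling factor $s$, we show that all classifiers can be represented once the range of the first-layer weights is extended to the next integer, which costs at most one bit (Theorem~\ref{thm:general}).
\end{itemize}
We do not settle every format and every activation function. The remaining cases are listed in Section~\ref{sec:open}.

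\subsection{Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results and the lemmas behind them. Section~\ref{sec:discussions} discusses the role of rounding, related techniques, and open cases. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem setup and notations}\label{sec:setup}

\subsection{Notations}
We write $\one[\cdot]$ for the indicator of a statement and $\ip{\cdot}{\cdot}$ for the inner product. Functions on a finite set are identified with vectors, and $\delta_{\by}$ is the unit vector at the point $\by$. For a Laurent polynomial $A(u)$, we put $\bar A(u)=A(1/u)$. We use the following activation functions, where $\Phi$ is the standard normal distribution function:
\begin{gather*}
\mathrm{ReLU}(x)=\max(0,x),\qquad \mathrm{ELU}(x)=\max(0,x)+\min(0,e^x-1),\\
\mathrm{SoftPlus}(x)=\log(1+e^x),\qquad \mathrm{SiLU}(x)=x/(1+e^{-x}),\\
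\mathrm{Mish}(x)=x\tanh(\mathrm{SoftPlus}(x)),\qquad \mathrm{GELU}(x)=x\Phi(x).
\end{gather*}

\subsection{Fixed-point arithmetic}
We follow \cite{pph}. Throughout, $p$ and $s$ are positive integers with $s\le2^p-1$, and
\[
M=2^p-1,\qquad X=\{-M,\dots,M\},\qquad N=|X|=2^{p+1}-1,\qquad \qmax=M/s.
\]
Thus $\Qps=\frac1sX$. For $x\in\R$, $\round{x}$ is the element of $\Qps$ nearest to $x$, with ties broken away from zero. In particular, large numbers saturate at $\pm\qmax$. For $\sigma:\R\to\R$, we write $\round{\sigma}(x)=\round{\sigma(x)}$. The format is \emph{binary} if $s=2^k$. It then has a sign bit, $p-k\ge1$ integer bits, and $k\ge0$ fractional bits.

\subsection{Neural networks}
As in \cite{pph}, the number of layers is the number of affine transformations. A \emph{two-layer $\sigma$ quantized network} is a function $f:\Qps^d\to\Qps$ of the form
\begin{equation}\label{eq:net}
f(\bx)=\round{c+\sum_{i=1}^n v_i\round{\sigma}\big(\round{\ip{\bw_i}{\bx}+b_i}\big)},
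\end{equation}
where $n$ is arbitrary, $\bw_i\in\Qps^d$, $v_i\in\Qps$, and $b_i,c\in\frac1s\Z$. A missing connection counts as a weight equal to zero. We say that $f$ has \emph{inner weights in $\mathcal W$} if the requirement $\bw_i\in\Qps^d$ is replaced by $\bw_i\in\mathcal W^d$ and everything else is unchanged.

A class of networks \emph{can universally represent} if, for every $d$, it contains all functions from $\Qps^d$ to $\Qps$. A \emph{classifier} is a function from $\Qps^d$ to $\{-\qmax,\qmax\}$. A class \emph{can universally classify} if, for every $d$, it contains all classifiers. One-layer networks cannot universally classify, since they are monotone in each coordinate.

\section{Universal representation via two-layer quantized networks}\label{sec:main}

We begin with the lower bound in Section~\ref{sec:nec}. Section~\ref{sec:suff} shows that binary formats attain it, and Section~\ref{sec:gen} treats other scaling factors.

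\subsection{Necessary condition on the weights}\label{sec:nec}

The lower bound applies to a much larger class than \eqref{eq:net}. Let $\mathcal F_{K,d}$ consist of all functions on $\Qps^d$ of the form
\[
f(\bx)=\round{\sum_{i=1}^n h_i(\ip{\bw_i}{\bx})},
\]
where $n$ and $h_i:\R\to\R$ are arbitrary, and each $\bw_i\in\R^d$ has at most $K$ distinct coordinates. Different neurons may use different sets of $K$ real numbers.

\begin{theorem}\label{thm:necessity}
Let $1\le K<N$.
\begin{enumerate}
\item[(i)] For each $d>K$, there is a classifier $f^*$ such that $\|f-f^*\|_\infty\ge\qmax$ for all $f\in\mathcal F_{K,d}$.
\item[(ii)] Fix $\eta$ with $\sqrt{K/N}<\eta<1$, and let $f^*$ be a uniformly random classifier. With probability tending to one as $d\to\infty$, every $f\in\mathcal F_{K,d}$ has the same sign as $f^*$ on at most a $\frac12+\eta^d$ fraction of $\Qps^d$.
\end{enumerate}
\end{theorem}

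For example, with $8$-bit inputs and $4$-bit weights, two layers fail in dimension $17$, even if each neuron has its own codebook. The binary-weight networks of \cite{pph} have $K\le3$, so they cannot be reduced to two layers when $p\ge2$.

\subsection{Sufficient condition for binary formats}\label{sec:suff}

\subsubsection{Activation functions of interest}
The activation function enters our results through one integer. For $j\in X$, let $a(j)=s\round{\sigma}(j/s)$, and for $-M<j\le M$, let $\Delta_j=a(j)-a(j-1)$. Define
\[
A(u)=\sum_{j=1}^M\Delta_ju^j,\qquad B(u)=\sum_{j=1-M}^{0}\Delta_ju^j,\qquad
\Gamma=\begin{cases}A+B&\text{if $s$ is odd},\\ A\bar A-B\bar B&\text{if $s$ is even}.\end{cases}
\]
Let $g_\sigma$ be the greatest common divisor of the coefficients of $\Gamma$, with $g_\sigma=0$ if $\Gamma=0$. For odd $s$, the condition $g_\sigma\ne0$ only says that $\round{\sigma}$ is non-constant on $\Qps$. For even $s$, inner products can fall on ties, which are broken in opposite directions on the two sides of zero. This is the reason for the second formula.

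\begin{lemma}\label{lem:activation}
For ReLU, $g_\sigma=1$ for all $p$ and $s$. For ELU, SoftPlus, SiLU, Mish, and GELU with $p\ge3$ and $s=2^k$, we have $g_\sigma\ne0$, and moreover $g_\sigma=1$ if $2ks\le2^p$.
\end{lemma}

\subsubsection{Implementing functions of rounded inner products}
Define
\[
r(z)=\lfloor z/s+1/2\rfloor\qquad(z\in\Z).
\]
For a positive integer $W$, let $L_W\subset\Z^{X^d}$ be the additive group generated by the functions
\[
\bx\mapsto\phi\big(r(\ip{\bw}{\bx})\big),\qquad \phi:\Z\to\Z,\quad \bw\in\{-W,\dots,W\}^d.
\]
The next lemma reduces our problem to the study of this lattice. The model \eqref{eq:net} corresponds to $W=M$.

\begin{lemma}\label{lem:reduction}
Let $g_\sigma\ne0$ and $m\in L_W$. There is a two-layer $\sigma$ quantized network $f$, with inner weights in $\frac1s\{-W,\dots,W\}$ and all $v_i\in\{-1/s,1/s\}$, such that
\[
f(\bx/s)=\round{g_\sigma m(\bx)/s^2}\qquad\text{for all }\bx\in X^d.
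\]
\end{lemma}

To classify, it is enough that $L_M$ has full rank. To represent arbitrary functions we need more, because the outer weights cannot be made smaller than $1/s$. We will show that every integer vector is at $\ell^\infty$-distance less than $s/2$ from $L_M$, in every dimension. The final rounding then removes the error.

The first ingredient uses a symmetry of binary formats. Modulo $2^{p+1}$, the set $X$ consists of all residues except $2^p$, so multiplication by an odd number permutes it. Fourier inversion of a rounded inner product does not isolate a single input point, but it does isolate one orbit of such multiplications.

\begin{lemma}\label{lem:short}
Let $s=2^k$. There is a finite set $\mathcal V\subset\Z^{X^d}$ that spans $\R^{X^d}$ and such that $2^e\mathcal V\subset L_M$ for some integer $e\ge0$. If $s^2\le2^{p+1}$, then $\mathcal V$ can be taken to be the set of unit vectors. Otherwise, it can be taken so that $\|v\|_1\le s/2$ for all $v\in\mathcal V$.
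\end{lemma}

The factor $2^e$ produced by Fourier inversion grows with $d$. The second ingredient removes it. This is the only step of the argument for ReLU that restricts the number of integer bits.

\begin{lemma}\label{lem:odd}
If $s=2^k$ and $2ks\le2^p$, then $L_M$ has finite odd index in $\Z^{X^d}$.
\end{lemma}

\subsubsection{Our sufficient condition}
By Lemmas~\ref{lem:short} and~\ref{lem:odd}, $L_M$ contains a spanning set of vectors whose $\ell^1$-norms do not depend on $d$. The rounding method of Beck and Fiala \cite{beckfiala} then gives the required approximation.

\begin{theorem}\label{thm:main}
Let $s=2^k$ and $\sigma:\R\to\R$.
\begin{enumerate}
\item[(i)] If $g_\sigma\ne0$, then two-layer $\sigma$ quantized networks can universally classify.
\item[(ii)] If $g_\sigma=1$ and $2ks\le2^p$, then they can universally represent.
\end{enumerate}
\end{theorem}

\subsubsection{Our necessary and sufficient condition}
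Theorem~\ref{thm:necessity} with $K=N-1$, Lemma~\ref{lem:activation}, and Theorem~\ref{thm:main} together give an exact threshold.

\begin{corollary}\label{cor:iff}
Let $s=2^k$ and $\mathcal W\subset\Qps$. Let $\sigma$ be ReLU, or let $p\ge3$ and $\sigma$ be ELU, SoftPlus, SiLU, Mish, or GELU. Then two-layer $\sigma$ quantized networks with inner weights in $\mathcal W$ can universally classify if and only if $\mathcal W=\Qps$. If $2ks\le2^p$, the same equivalence holds for universal representation.
\end{corollary}

\subsection{Universal classification with general scaling factors}\label{sec:gen}

The symmetry behind Lemma~\ref{lem:short} is not available for general $s$. It can be restored by slightly enlarging the range of the inner weights. The rank of the resulting lattice is then controlled by values of Dirichlet $L$-functions.

\begin{theorem}\label{thm:general}
Let $s\le2^p-1$ be arbitrary, let $g_\sigma\ne0$, and let
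\[
\mathcal W=\{w\in\tfrac1s\Z:|w|\le\lfloor\qmax\rfloor+1\}\subset\Q_{p+1,s}.
\]
Then two-layer $\sigma$ quantized networks with inner weights in $\mathcal W$ can universally classify.
\end{theorem}

Hence, for every format, the least number of inner weight values with which two-layer ReLU networks can universally classify lies between $N$ and $N+2s$. For binary formats, it equals $N$.

\section{Discussions}\label{sec:discussions}

\subsection{On the role of rounding}
Without rounding, the problem is elementary. For $\by\in X^d$, the halfspace $\ip{\by}{\bx}\ge\|\by\|_2^2$ contains $\by$, and otherwise only points of larger norm. The indicators of these halfspaces therefore form a unitriangular basis of $\Z^{X^d}$. On $\{-1,1\}^d$, this is the construction of \cite{yayla}. It settles the case $s=1$.

For $s>1$, the thresholds $\|\by\|_2^2$ are generally unavailable. One can avoid round-off errors by using the integers in $X$ as weights, but this multiplies the range of the weights by $s$ and costs $\log_2s$ bits. Theorem~\ref{thm:main} needs no additional bits, and Theorem~\ref{thm:general} needs at most one.

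\subsection{Comparison with related techniques}
The failure of density for ridge functions with too few directions is classical \cite{linpinkus}, and Theorem~\ref{thm:necessity}(i) is a finite version of this phenomenon, like the four-point example of \cite{yayla}. Encoding projections of a grid by polynomials, as we do for Lemma~\ref{lem:odd}, is standard in discrete tomography \cite{hajdu}, where the projections are exact. The congruence in Step~2 of that proof rests on the same factorization as the $q$-analogue of Lucas' theorem. The proof of Theorem~\ref{thm:general} adapts the character argument showing that dilates of the sawtooth function span the odd functions on a cyclic group; see \cite{morrison} and \cite[Proposition~6.1]{celaya}. We add a second character in order to reach both parities.

\subsection{Remaining cases}\label{sec:open}
For binary formats with $2ks>2^p$, we prove universal classification but not universal representation. For ReLU, the latter does hold with inner weights in $\Q_{p',s}$, where $p'=k+1+\lceil\log_2k\rceil$. To see this, apply \eqref{eq:cover} below with $p'$ in place of $p$, restrict to $X^d$, and use Lemma~\ref{lem:reduction}. For non-binary formats, we do not know whether the enlargement in Theorem~\ref{thm:general} is ever needed.

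For even $s$, point-symmetric activation functions such as the identity and the sigmoid have $g_\sigma=0$, so our theorems do not cover them. This restriction comes from the tie-breaking rule. If ties are always rounded upward, then the proof of Lemma~\ref{lem:reduction} applies with $\Gamma=A+B$ for every $s$, and Theorems~\ref{thm:main} and~\ref{thm:general} hold with this definition.

Lastly, our results concern depth and weight precision. We claim no improvement on the number of parameters in \cite{pph}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:necessity}}
Write $f=\round{g}$ with $g(\bx)=\sum_ih_i(\ip{\bw_i}{\bx})$.

\medskip\noindent\textbf{Part (i).}
Choose distinct $z_1,\dots,z_{K+1}\in\Qps$. For a permutation $\pi$ of $\{1,\dots,K+1\}$, let
\[
\bx_\pi=(z_{\pi(1)},\dots,z_{\pi(K+1)},0,\dots,0).
\]
Let $f^*$ be any classifier with $f^*(\bx_\pi)=\sgn(\pi)\qmax$. For each $i$, two of the first $K+1$ coordinates of $\bw_i$ are equal. Exchanging these two positions in $\bx_\pi$ reverses $\sgn(\pi)$ and preserves $\ip{\bw_i}{\bx_\pi}$. Hence
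\[
\sum_\pi\sgn(\pi)g(\bx_\pi)=0.
\]
If $\|f-f^*\|_\infty<\qmax$, then every term of this sum is positive, a contradiction.

\medskip\noindent\textbf{Part (ii).}
The vector $\bw_i$ partitions the coordinates into at most $K$ blocks on which it is constant, and $h_i(\ip{\bw_i}{\bx})$ depends only on the block sums of $\bx$. There are at most $K^d$ partitions, and each block sum takes at most $dN$ values. So all $g$ lie in one vector space, which contains the constants and has dimension at most $D=K^d(dN)^K$.

We have $\{f>0\}=\{g-\frac1{2s}\ge0\}$. These sets form a class of VC dimension at most $D$, so by Sauer's lemma there are at most $(N^d+1)^D$ of them \cite{anthony}. By Hoeffding's inequality, the indicator of a fixed set agrees with $\one[f^*>0]$ on more than a $\frac12+\eta^d$ fraction of the points with probability at most $\exp(-2\eta^{2d}N^d)$. Since $\eta^2N>K$, we have $D\log(N^d+1)=o(\eta^{2d}N^d)$. The union bound finishes the proof. \qed

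\subsection{Proof of Lemma~\ref{lem:activation}}
For ReLU, $A=u+\dots+u^M$ and $B=0$, so the leading coefficient of $\Gamma$ is $1$.

Let $\sigma$ be one of the other five functions. Its limit $\sigma(-\infty)$ is $0$ or $-1$, and the definitions give
\begin{equation}\label{eq:tail}
|\sigma(x)-x|\le xe^{-x},\qquad|\sigma(-x)-\sigma(-\infty)|\le xe^{-x}\qquad(x\ge3).
\end{equation}
If $k=0$, then \eqref{eq:tail} and $M\ge7$ give $\Delta_M=1$, so $g_\sigma=1$. From now on, let $k\ge1$. Then $M\ge2s-1$ and $\qmax\ge3/2$.

We first show that $\Gamma(1)=(a(M)-a(0))^2-(a(0)-a(-M))^2$ is positive.
\begin{itemize}
\item For ELU, $a(0)=0$ and $a(M)=M>s\ge|a(-M)|$.
\item For SiLU, Mish, and GELU, we have $\sigma\ge1$ on $[3/2,\infty)$ and $|\sigma|\le1/2$ on $(-\infty,0]$. So $a(0)=0$ and $a(M)\ge s>|a(-M)|$.
\item For SoftPlus, $a(0)=1$ if $s=2$, and $a(0)\le s\log2+\frac12<s-\frac12$ if $s\ge4$. So $0\le a(-M)\le a(0)<M/2$, while $a(M)=M$.
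\end{itemize}
Hence $g_\sigma\ne0$.

Now suppose that $2ks\le2^p$, and put $\lambda=(M-1)/s$. Then $\lambda\ge3$ if $k=1$, and $\lambda\ge2k-\frac12$ if $k\ge2$. It follows that $\lambda e^{-\lambda}<1/(2s)$. Indeed, $3e^{-3}<\frac14$ and $\frac72e^{-7/2}<\frac18$, and for $k\ge2$ the quantity $(2k-\frac12)e^{-(2k-1/2)}$ more than halves when $k$ increases by one. By \eqref{eq:tail}, $\Delta_M=1$ and $\Delta_{1-M}=0$. The coefficient of $u^{M-1}$ in $\Gamma$ is therefore
\[
\Delta_M\Delta_1-\Delta_0\Delta_{1-M}=\Delta_1.
\]
Except for SoftPlus, $x/2\le\sigma(x)\le x$ for $x\ge0$, so $\Delta_1=1$.

For SoftPlus, $\sigma>0$ and $\frac12\le\sigma'\le1$ on $[0,\infty)$, and $\sigma(2/s)<\qmax$. So $\Delta_1,\Delta_2\in\{0,1\}$, and they are not both zero. Also $\Delta_{2-M}=0$, because $\sigma((2-M)/s)\le e^{1/s-\lambda}\le\lambda e^{-\lambda}$. If $\Delta_1=0$, then the coefficient of $u^{M-2}$ in $\Gamma$ is $\Delta_M\Delta_2=1$. In all cases, $g_\sigma=1$. \qed

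\subsection{Proof of Lemma~\ref{lem:reduction}}
Let $u$ act on functions on $\Z$ by $(uF)(z)=F(z-s)$, and put
\[
H(z)=\one[z\ge-s/2],\qquad H'(z)=\one[z>-s/2].
\]
Fix $\bw\in\{-W,\dots,W\}^d$ and write $z=\ip{\bw}{\bx}$. Consider the hidden neuron with weights $\bw/s$ and bias $-\beta/s$, where $\beta\in\Z$, at the input $\bx/s$. For $1\le j\le M$, its rounded pre-activation is at least $j/s$ if and only if $z/s-\beta\ge j-\frac12$. For $-M<j\le0$, the same holds with a strict inequality. So $s$ times its output is
\[
a(-M)+\big(u^\beta(AH+BH')\big)(z).
\]
We have $(u^jH)(-z)=1-(u^{1-j}H')(z)$, and likewise with $H$ and $H'$ exchanged. Thus the neuron with weights $-\bw/s$ gives $-u^{1-\beta}(\bar AH'+\bar BH)$ plus a constant independent of $\beta$.

Subtracting neurons with consecutive biases removes the constants. The integer combinations of these scaled outputs therefore include all $\Z[u^{\pm1}]$-linear combinations of
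\[
(1-u)(AH+BH')\qquad\text{and}\qquad(1-u)(\bar AH'+\bar BH).
\]
If $s$ is odd, then $H=H'$ on $\Z$. If $s$ is even, we use
\[
\bar A(AH+BH')-B(\bar AH'+\bar BH)=\Gamma H.
\]
In both cases, we obtain $u^\beta\Gamma(1-u)H$ for every $\beta$. Since $((1-u)H)(z)=\one[r(z)=0]$, this is the function $z\mapsto\gamma(r(z)-\beta)$, where $\gamma(j)$ is the coefficient of $u^j$ in $\Gamma$.

Let $J$ be a finite interval of integers containing all values of $r(\ip{\bw}{\bx})$. We claim that the translates of $\gamma/g_\sigma$, restricted to $J$, generate $\Z^J$. Modulo any prime $\ell$, the sequence $\gamma/g_\sigma$ is nonzero and finitely supported. Moving its first nonzero entry to each point of $J$ gives a triangular basis of $\F_\ell^J$. So the quotient $C$ of $\Z^J$ by the translates is finitely generated and satisfies $C=\ell C$ for all primes $\ell$. Hence $C=0$, as claimed.

It follows that $g_\sigma m$ is an integer combination of scaled outputs of hidden neurons. We realize each integer coefficient by repeating the neuron with outer weight $\pm1/s$, and we take $c=0$. The sum in \eqref{eq:net} is then $g_\sigma m(\bx)/s^2$. \qed

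\subsection{Proof of Lemma~\ref{lem:short}}
Let $Q=2^{p+1}$, $R=Q/s$, and $\xi=e^{2\pi\mathrm i/Q}$. Since $k\le p-1$, the number $R$ is a multiple of $4$. So
\[
G=\{j\in\Z/Q\Z:j\equiv1\pmod R\}
\]
is a cyclic multiplicative group of order $s$. We identify $X$ with $(\Z/Q\Z)\setminus\{Q/2\}$, and $G$ acts on $X^d$ by multiplication. Let $L'$ be the $\Z[\frac12]$-span of $L_M$. Let $I=\{z\in\Z:-s/2\le z<s/2\}$, viewed modulo $Q$, and put
\[
h(z)=\one[z\in I]-\one[z\in I+Q/2].
\]

\medskip\noindent\textbf{Step 1: Fourier inversion.}
For $x,y\in X$,
\[
\frac1Q\sum_{w\in X}\big(\xi^{-wy}-(-1)^{w+y}\big)\xi^{wx}=\one[x=y].
\]
Indeed, the summand vanishes at the missing residue $w=Q/2$, and summing over all residues gives $\one[x=y]-(-1)^y\one[x=Q/2]$. Taking products over the coordinates, we get coefficients $\kappa_{\by}(\bw)\in\Z[\frac12,\xi]$ such that
\begin{equation}\label{eq:inversion}
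\sum_{\bw\in X^d}\kappa_{\by}(\bw)\xi^{\ip{\bw}{\bx}}=\one[\bx=\by]\qquad(\bx,\by\in X^d).
\end{equation}

The function $z\mapsto\xi^{sr(z)}$ is multiplied by $\xi^s$ when $z$ increases by $s$. Its Fourier expansion on $\Z/Q\Z$ is therefore supported on $G$:
\[
\xi^{sr(z)}=\sum_{j\in G}c_j\xi^{jz},\qquad c_j=\frac1s\sum_{z\in I}\xi^{-jz}.
\]
Applying \eqref{eq:inversion} at the points $j\bx\in X^d$, we obtain
\[
s\sum_{\bw\in X^d}\kappa_{\by}(\bw)\xi^{sr(\ip{\bw}{\bx})}
=\sum_{j\in G}sc_{j^{-1}}\delta_{j\by}(\bx)
=\sum_{n=0}^{Q/2-1}\xi^{-n}\sum_{j\in G}h(jn)\delta_{j\by}(\bx).
\]
The numbers $\xi^{-n}$ with $0\le n<Q/2$ form a $\Z$-basis of $\Z[\xi]$. As a function of $\bx$, the left side lies in $\sum_n\xi^{-n}L'$. Comparing coefficients, and using $h(z+Q/2)=-h(z)$, gives
\begin{equation}\label{eq:orbit}
\sum_{j\in G}h(jn)\delta_{j\by}\in L'\qquad(n\in\Z/Q\Z,\ \by\in X^d).
\end{equation}

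\medskip\noindent\textbf{Step 2: Short vectors.}
For $\theta=\sum_j\theta(j)[j]$ in the group ring $\Z[\frac12][G]$, write $\theta\delta_{\by}=\sum_j\theta(j)\delta_{j\by}$. Those $\theta$ with $\theta\delta_{\by}\in L'$ for all $\by$ form an ideal $\mathcal J$. For $0\le b\le k$, let $G_b=\{j:j\equiv1\pmod{Q/2^b}\}$ be the subgroup of order $2^b$, and let $E_b=\sum_{j\in G_b}[j]$. By \eqref{eq:orbit} with $n=0$ and $n=-2^b$, the ideal $\mathcal J$ contains $E_k$ and
\[
\theta_b=\sum_{j\in G}h(-2^bj)[j]\qquad(0\le b<k).
\]
As $j$ runs over $G$, the number $-2^bj$ runs $2^b$ times over the residues congruent to $-2^b$ modulo $2^bR$. Note that $-2^b\in I$ and that $2^bR$ divides $Q/2$. Define $b_0$ by $2^{b_0}=\max(1,s/R)$.

If $b_0\le b<k$, then each of $I$ and $I+Q/2$ contains exactly one of these residues, and $\theta_b=2E_b-E_{b+1}$. Descending induction from $E_k$ gives $E_{b_0}\in\mathcal J$. If $s^2\le Q$, then $b_0=0$, so all unit vectors lie in $L'$ and we are done.

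Suppose that $s^2>Q$. If $b<b_0$, then each of $I$ and $I+Q/2$ contains $s/(2^bR)$ of the residues. Hence $\|\theta_b\|_1=2s/R\le s/2$. Also $\|E_{b_0}\|_1=s/R\le s/2$. We let $\mathcal V$ consist of the vectors $E_{b_0}\delta_{\by}$ and $\theta_b\delta_{\by}$, for $b<b_0$ and $\by\in X^d$. They are integer vectors in $L'$ of $\ell^1$-norm at most $s/2$.

\medskip\noindent\textbf{Step 3: Spanning.}
It suffices to show that $E_{b_0},\theta_0,\dots,\theta_{b_0-1}$ generate the unit ideal of $\Q[G]$, that is, that no character $\chi$ of $G$ vanishes on all of them. Let $G_b$ be the kernel of $\chi$. If $b\ge b_0$, then $\chi(E_{b_0})\ne0$.

Otherwise, let $j_0$ generate $G$, and put $\zeta=\chi(j_0)$ and $\nu=2^{k-b-1}$. Then $\zeta$ has order $2\nu$, and $j_0^\nu\in G_{b+1}\setminus G_b$. Multiplication by $j_0^\nu$ adds $Q/2$ to every odd multiple of $2^b$. So both $\zeta^i$ and $h(-2^bj_0^i)$ change sign when $i$ increases by $\nu$, and
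\[
\chi(\theta_b)=2^{b+1}\sum_{i=0}^{\nu-1}h(-2^bj_0^i)\zeta^i.
\]
This is nonzero, because $1,\zeta,\dots,\zeta^{\nu-1}$ are linearly independent over $\Q$ and $h(-2^b)=1$. \qed

\subsection{Proof of Lemma~\ref{lem:odd}}
A finitely generated abelian group with no nonzero homomorphism to $\F_2$ is finite of odd order. So suppose, for a contradiction, that some nonzero $\mu:X^d\to\F_2$ satisfies
\[
\sum_{\bx}\mu(\bx)m(\bx)=0\qquad\text{for all }m\in L_M.
\]
The lattice $L_M$ is invariant under $\bx\mapsto-\bx$. If $\mu$ is not even, we replace it by the nonzero function $\mu(\bx)+\mu(-\bx)$. Thus we may assume $\mu(\bx)=\mu(-\bx)$. Let $Q=2^{p+1}$, so that the hypothesis reads $Q/4\ge ks$.

\medskip\noindent\textbf{Step 1: Generating polynomials.}
For every $\bw\in\Z^d$, define
\[
P_{\bw}(t)=\sum_{\bx\in X^d}\mu(\bx)t^{\ip{\bw}{\bx}}\in\F_2[t^{\pm1}].
\]
This is invariant under $t\mapsto1/t$, so it is a polynomial in $y=t+t^{-1}$. For $F\in\F_2[y]$, we write $F[i]$ for the coefficient of $y^i$, with $F[i]=0$ for $i<0$. The \emph{order} of $F$ is the least $i$ with $F[i]\ne0$. Let $\tau:\F_2[t^{\pm1}]\to\F_2[u^{\pm1}]$ be the linear map with $\tau(t^z)=u^{r(z)}$. Our assumption on $\mu$ gives
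\begin{equation}\label{eq:kernel}
\tau(P_{\bw})=0\qquad(\bw\in X^d).
\end{equation}

Let $S_i$ be the shift $\bw\mapsto\bw+\mathbf e_i$, acting on families indexed by $\bw\in\Z^d$, and let
\[
\Pi(S)=\prod_{x\in X}(S-t^x).
\]
The operator $\Pi(S_i)$ annihilates $(t^{\ip{\bw}{\bx}})_{\bw}$ for each $\bx\in X^d$, and hence annihilates $(P_{\bw})_{\bw}$. This is a recurrence of order $|X|$ whose first and last coefficients are units. It follows that every $P_{\bw}$ with $\bw\in\Z^d$ is an $\F_2[t^{\pm1}]$-linear combination of those with $\bw\in X^d$.

For $\bw=(1,N,\dots,N^{d-1})$, the numbers $\ip{\bw}{\bx}$ are distinct, so $P_{\bw}\ne0$. Hence $P_{\bw}\ne0$ for some $\bw\in X^d$. If $s=1$, this already contradicts \eqref{eq:kernel}, so let $k\ge1$. Choose $\bw^*\in X^d$ for which $P=P_{\bw^*}$ has the smallest order, say $n$. Then $y^n$ divides $P_{\bw}$ for all $\bw\in\Z^d$. Here, divisibility by a power of $y$ means the same in $\F_2[t^{\pm1}]$ as in $\F_2[y]$, since a quotient of invariant elements is invariant.

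\medskip\noindent\textbf{Step 2: Approximate periodicity in $\bw$.}
In $\Z[t^{\pm1}]/(t^{Q/2}+1)$, the element $t$ is a primitive $Q$-th root of unity, so $(S+1)\Pi(S)=S^Q-1$ over this ring. Modulo $2$, we have $t^{Q/2}+1=t^{Q/4}y^{Q/4}$. Hence
\[
S^Q-1=(S+1)\Pi(S)+y^{Q/4}\Lambda(S)
\]
for some $\Lambda\in\F_2[t^{\pm1}][S]$. Substituting $S_i$ and applying this identity to $(P_{\bw})_{\bw}$ gives
\begin{equation}\label{eq:periodic}
P_{\bw}\equiv P_{\bw'}\pmod{y^{n+Q/4}}\qquad\text{whenever }\bw\equiv\bw'\pmod Q.
\end{equation}
For odd $j$, we have $P(t^j)=P_{j\bw^*}(t)$, and $j\bw^*$ is congruent modulo $Q$ to a point of $X^d$. By \eqref{eq:kernel} and \eqref{eq:periodic}, we conclude:
\begin{quote}
$(*)$ Every sum of polynomials $P(t^j)$ with $j$ odd is congruent modulo $y^{n+ks}$ to an element of $\F_2[y]\cap\ker\tau$.
\end{quote}

\medskip\noindent\textbf{Step 3: The kernel of $\tau$.}
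Let $Y=u+u^{-1}$. We claim that for $0\le i<s$,
\begin{equation}\label{eq:tau}
\tau(y^i)=\begin{cases}
1&\text{if }i=0,\\
1+u&\text{if }i=s/2,\\
Y&\text{if }i=s/2+2^b\text{ with }0\le b\le k-2,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The cases $i=0$ and $i=s/2$ follow from $y^{s/2}=t^{s/2}+t^{-s/2}$ and the definition of $r$. For $0<i<s/2$, all exponents $z$ of $t$ in $y^i$ have $r(z)=0$, and the coefficients sum to zero.

Let $i=s/2+e$ with $0<e<s/2$, and write $e=2^be'$ with $e'$ odd. Then
\[
y^i=(t^{s/2}+t^{-s/2})\big(t^{2^b}+t^{-2^b}\big)^{e'}.
\]
The second factor has no constant term. Its coefficients at positive exponents sum to $2^{e'-1}$, as do those at negative exponents. Thus
\[
\tau(y^i)=2^{e'-1}(u+1+1+u^{-1}),
\]
which is $Y$ if $e'=1$ and zero otherwise. This proves \eqref{eq:tau}.

Since $y^s=t^s+t^{-s}$, we have $\tau(y^sF)=Y\tau(F)$. Moreover, $1$ and $1+u$ are linearly independent over $\F_2[Y]$, because $1+u$ is not invariant under $u\mapsto1/u$. So every $F\in\F_2[y]\cap\ker\tau$ satisfies, for each multiple $c\ge0$ of $s$,
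\begin{equation}\label{eq:relations}
F[c+s/2]=0\qquad\text{and}\qquad F[c]+\sum_{b=0}^{k-2}F[c-s/2+2^b]=0.
\end{equation}
Each sum in $(*)$ satisfies those relations \eqref{eq:relations} whose indices are all less than $n+ks$.

\medskip\noindent\textbf{Step 4: Violating one relation.}
If $n$ is a multiple of $s/2$, then $P$ itself violates \eqref{eq:relations}, with $c=n$ or $c=n-s/2$. So suppose that it is not. In particular, $k\ge2$.

Say that a monomial $y^i$ with $i>0$ has \emph{level} $b$ if $i$ is an odd multiple of $2^b$. The level $b^*$ of $y^n$ is at most $k-2$. Define the linear operator
\[
(TF)(t)=F(t^3)+F(t).
\]
Each $T^iP$ is a sum as in $(*)$. Since $t^3+t^{-3}=y+y^3$, for $i=2^bi'$ with $i'$ odd we have
\[
Ty^i=y^i\Big(\big(1+y^{2^{b+1}}\big)^{i'}+1\Big)=y^{i+2^{b+1}}+\text{higher monomials of level }b.
\]
Thus $T$ preserves levels, and it raises the order of a nonzero polynomial of level $b$ by exactly $2^{b+1}$. We use these different speeds to isolate one term of \eqref{eq:relations}.

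Let $\mathcal B$ be the set of $b\in\{0,\dots,k-2\}$ for which the level-$b$ part of $P$ is nonzero, and let $n_b$ be the order of that part. Then $b^*\in\mathcal B$ and $n_{b^*}=n$. For $b\in\mathcal B$, define
\[
i_b(c)=\frac{c-s/2+2^b-n_b}{2^{b+1}}.
\]
This is an integer whenever $s$ divides $c$. The functions $i_b$ are at most $k-1$ affine functions with distinct slopes. So there are at most $k-2$ values of $c$ at which their maximum is attained more than once.

Let $c_1<\dots<c_k$ be the multiples of $s$ in the interval $(n,n+ks)$. Among the $k-1$ numbers $c_2,\dots,c_k$, choose $c$ so that $i=\max_{b\in\mathcal B}i_b(c)$ is attained by exactly one $b$. Since $c-c_1\ge s$ and $2^{b^*+1}\le s/2$,
\[
i\ge i_{b^*}(c)>\frac{c-c_1-s/2}{s/2}\ge\frac{c-c_1}{s}\ge1.
\]

Put $F=T^iP$. For $b\in\mathcal B$, the level-$b$ part of $F$ has order $n_b+2^{b+1}i$. This equals $c-s/2+2^b$ for the maximizing $b$, and it is larger than $c-s/2+2^b$ for every other $b\in\mathcal B$. Since $y^{c-s/2+2^b}$ has level $b$, we get
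\[
\sum_{b=0}^{k-2}F[c-s/2+2^b]=1.
\]
The monomials of $P$ whose exponents are multiples of $s$ have exponent at least $c_1$ and level at least $k$. Each application of $T$ raises their exponents by at least $2s$. As $c_1+2si>c$, we have $F[c]=0$.

So $F$ violates the second relation in \eqref{eq:relations} at $c<n+ks$. This contradicts $(*)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We use the following form of the Beck--Fiala argument \cite{beckfiala}. We include the proof because we need a strict inequality.

\begin{lemma}\label{lem:bf}
Let $\rho>0$, and let $v_1,\dots,v_n$ be real vectors with $\|v_i\|_1\le\rho$. For every $F$ in their real span, there is an integer combination $m$ of them with $\|m-F\|_\infty<\rho$.
\end{lemma}

\begin{proof}
Write $F=\sum_i\lambda_iv_i$. After subtracting an integer combination, we may assume $\lambda_i\in[0,1]$. Call $i$ \emph{free} if $0<\lambda_i<1$, and call a coordinate $x$ \emph{heavy} if $\sum_{i\text{ free}}|v_i(x)|>\rho$. As long as some index is free, there are fewer heavy coordinates than free indices. We can therefore move the free $\lambda_i$ along a line that fixes all heavy coordinates of $\sum_i\lambda_iv_i$, until one of them reaches $0$ or $1$. We repeat this until no index is free.

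A coordinate does not change while it is heavy. From the moment it is not heavy, each $\lambda_i$ that is still free has a net change of less than $1$. So the coordinate has a net change of less than $\rho$.
\end{proof}

\noindent\textbf{Part (i).}
Let $f^*$ be a classifier, and put $F(\bx)=\sgn f^*(\bx/s)$. By Lemma~\ref{lem:short}, $L_M$ has full rank, so $eF\in L_M$ for some positive integer $e$. Apply Lemma~\ref{lem:reduction} to $m=sMeF$. Since $g_\sigma m/s^2=g_\sigma e\,\qmax F$, the output saturates at $f^*$.

\medskip\noindent\textbf{Part (ii).}
By Lemma~\ref{lem:odd}, an integer vector $v$ with $2^ev\in L_M$ lies in $L_M$. So the set $\mathcal V$ of Lemma~\ref{lem:short} is contained in $L_M$. It follows that
\begin{equation}\label{eq:cover}
\text{for every }F\in\Z^{X^d}\text{ there is }m\in L_M\text{ with }\|m-F\|_\infty<s/2.
\end{equation}
Indeed, if $s^2\le2^{p+1}$, we take $m=F$. Otherwise, we use Lemma~\ref{lem:bf} with $\rho=s/2$.

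Given $f^*:\Qps^d\to\Qps$, apply \eqref{eq:cover} to $F(\bx)=s^2f^*(\bx/s)$. Then
\[
\big|m(\bx)/s^2-f^*(\bx/s)\big|<\frac1{2s}\qquad(\bx\in X^d),
\]
so $\round{m(\bx)/s^2}=f^*(\bx/s)$. Since $g_\sigma=1$, Lemma~\ref{lem:reduction} provides a two-layer network equal to $f^*$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Let $R=2(\lfloor\qmax\rfloor+1)$, $Q=Rs$, and $W=Q/2$. Then $R\ge4$ is even and $W>M$. As in the proof of Theorem~\ref{thm:main}(i), it suffices to show that $L_W$ has full rank.

Let $U$ be the complex span of the functions $z\mapsto\phi(r(jz))$ on $\Z/Q\Z$, where $j\in\Z$ and $\phi:\Z\to\mathbb C$ has period $R$. For $F\in U$ and $\bw\in\Z^d$, the function $F(\ip{\bw}{\bx})$ lies in the complex span of $L_W$, since $j\bw$ can be reduced modulo $Q$ into $\{-W,\dots,W\}^d$. The set $X^d$ embeds in $(\Z/Q\Z)^d$, and the characters of this group span all functions on it. So it suffices to show that $U$ contains every additive character of $\Z/Q\Z$.

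\medskip\noindent\textbf{Step 1: Step functions in $U$.}
Write $\mathrm e(\theta)=e^{2\pi\mathrm i\theta}$. Let $\psi$ be a Dirichlet character modulo $2R$ with $\psi(1+R)=-1$. Both values of $\psi(-1)$ occur among such characters, because $-1$ and $1+R$ are distinct elements of order two in $(\Z/2R\Z)^\times$.

For odd $n$, we have $n+R\equiv n(1+R)\pmod{2R}$, and $\psi$ vanishes on even numbers. So $\psi(n+R)=-\psi(n)$ for all $n$. Hence
\[
\psi(n)=\sum_{a}\hat\psi(a)\,\mathrm e\Big(\frac{an}{2R}\Big),\qquad\sum_a\hat\psi(a)=\psi(0)=0,
\]
where $a$ runs over the odd residues modulo $2R$. With symmetric partial sums, the series $\sum_{n\ne0}\mathrm e(n\theta)/n$ converges to $2\pi\mathrm i(\frac12-\theta)$ for $0<\theta<1$, and to $0$ at $\theta=0$. Therefore
\[
\Psi(\theta)=\sum_{n\ne0}\frac{\psi(n)}{n}\mathrm e(n\theta)
\]
is a combination of shifted sawtooth functions whose slopes cancel. It has period $1$ and is constant between consecutive odd multiples of $1/(2R)$. At those points, it equals the mean of its one-sided limits. With $\phi(i)=\Psi(i/R)$, we thus have
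\[
\Psi(z/Q)=\tfrac12\big(\phi(r(z))+\phi(-r(-z))\big)\qquad(z\in\Z).
\]
So $z\mapsto\Psi(jz/Q)$ belongs to $U$ for every $j$. Equivalently, for every additive character $\lambda$ of $\Z/Q\Z$,
\begin{equation}\label{eq:series}
\sum_{n\ne0}\frac{\psi(n)}{n}\lambda^n\in U.
\end{equation}

\medskip\noindent\textbf{Step 2: Induction on the order of $\lambda$.}
The trivial character lies in $U$. Let $\lambda$ have order $\nu>1$, and assume that all characters of smaller order lie in $U$. For a Dirichlet character $\chi$ modulo $\nu$, put
\[
\lambda_\chi=\sum_{j\in(\Z/\nu\Z)^\times}\overline{\chi(j)}\lambda^j.
\]
Choose $\psi$ as in Step~1 with $\chi(-1)\psi(-1)=-1$. Applying \eqref{eq:series} to each $\lambda^j$ gives
\[
\sum_{n\ne0}\frac{\psi(n)}{n}\sum_{j\in(\Z/\nu\Z)^\times}\overline{\chi(j)}\lambda^{jn}\in U.
\]
If $\gcd(n,\nu)>1$, the inner sum lies in $U$ by induction. Otherwise, it equals $\chi(n)\lambda_\chi$. Since $U$ is finite-dimensional and hence closed,
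\[
\sum_{n\ne0}\frac{\chi(n)\psi(n)}{n}\,\lambda_\chi=2L(1,\chi\psi)\,\lambda_\chi\in U.
\]
Dirichlet's theorem states that $L(1,\omega)=\sum_{n\ge1}\omega(n)/n$ converges to a nonzero number for every non-principal Dirichlet character $\omega$ \cite{davenport}. The character $\chi\psi$ modulo $2R\nu$ is odd, and hence non-principal. So $\lambda_\chi\in U$ for every $\chi$. The character $\lambda$ is the average of the $\lambda_\chi$, so $\lambda\in U$. \qed

\section{Conclusion}\label{sec:conclusion}
We studied how far the four-layer construction of \cite{pph} can be reduced in depth. For binary fixed-point formats and common activation functions, one hidden layer represents all classifiers despite the rounding of its inner products. It represents all functions once the number of integer bits is logarithmic in the number of fractional bits. Neither a layer nor a single weight value can be removed from these statements. Whether two layers suffice for all functions in every format $\Qps$ remains open.

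\end{document}
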